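# Adaptive estimation of a conditional density with optimal constants

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the choice of the two bandwidths of the conditional kernel density estimate with naive kernel under the average $L_1$–error. Bott and Kohler (2016) achieved five times the best expected error attainable with half of the sample, plus an additive term. We achieve $3+o(1)$ times the best error attainable with the whole sample. There is no additive term, the bandwidths are unrestricted, and the $o(1)$ is uniform over all distributions. An aggregated estimate achieves the factor $2+o(1)$. We prove that both constants are optimal in every dimension. We also solve the open problem of Bott and Kohler on the cost of halving the sample: the optimal expected error grows at most by a factor depending on the dimension, and the smallest such factor is exponential in the dimension.

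*AMS classification:* Primary 62G07; secondary 62G20.

*Key words and phrases:* Bandwidth selection, conditional density, $L_1$–error, lower bounds, oracle inequality.

## 1 Introduction

In many applications one needs the whole conditional distribution of a real random variable $Y$ given an $\mathbb R^d$–valued covariate $X$. Let $\mu$ be the distribution of $X$, and suppose that $Y$ has a density $f(\cdot,x)$ given $X=x$. This is our only assumption on $(X,Y)$. By Scheffé's lemma, the norm
$$\|g\|_\mu=\int\!\!\int|g(y,x)|\,dy\,\mu(dx)$$
of the difference of two conditional densities is twice their average total variation distance.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, and put $K_h=\frac1{2h}\mathbb 1_{[-h,h]}$. The estimate of Rosenblatt (1969) with naive kernel and bandwidths $\theta=(h,H)\in\Theta=(0,\infty)^2$ is
$$f_{n,\theta}(y,x)=\frac{\sum_{i=1}^n\mathbb 1_{\{\|x-X_i\|\le H\}}K_h(y-Y_i)}{\sum_{i=1}^n\mathbb 1_{\{\|x-X_i\|\le H\}}},$$
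where $0/0=0$. We write
$$L_n(\theta)=\|f_{n,\theta}-f\|_\mu,\qquad R_n(\theta)=\mathbf E L_n(\theta),\qquad L_n^*=\inf_{\Theta}L_n,\qquad R_n^*=\inf_{\Theta}R_n .$$
The aim is to come close to $R_n^*$, or even to $L_n^*$, without knowing the distribution.

For ordinary densities, Devroye and Lugosi (1996, 2001) built on Yatracos (1985) to select a bandwidth which is asymptotically optimal up to the factor 3. For arbitrary finite families of candidate densities the best constants are known. They are 3 if a candidate has to be selected and 2 if any estimate is allowed (cf. Chan et al. (2014), Bousquet et al. (2019, 2021) and Aamand et al. (2025)). Recently Kale et al. (2026) and Aamand et al. (2026) obtained the factor 2 with the optimal additive term. The lower bounds in this literature use specially designed candidates, so they do not determine the constants for a given family of kernel estimates.

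Bott and Kohler (2016) carried the method of Devroye and Lugosi over to conditional densities. The expected error of their estimate is at most
$$5\inf_{1/n\le h\le n,\ H>0}R_{\lceil n/2\rceil}(h,H)+c\sqrt{\frac{\log n}{n}}. \tag{1}$$
Li et al. (2022, Theorem 6.1) obtained the factor 3, with an additive term, for finitely many conditional densities built from a separate sample. Neither result gives a comparison with $R_n^*$. In their Remark 2, Bott and Kohler left open whether the optimal error for half of the sample is comparable to that for the whole sample. For ordinary densities this is Theorem 10.3 of Devroye and Lugosi (2001), and there the additive term is negligible by the $n^{-2/5}$ lower bound of Devroye and Penrod (1984). Two new difficulties arise for conditional densities. The window around $x$ may be empty, and the bias from smoothing in $x$ may cancel the bias from smoothing in $y$.

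In this paper we solve this open problem, and we show that $R_n^*$ is at least of order $n^{-2/5}$, uniformly over all distributions. This leads to purely multiplicative bounds in terms of $L_n^*$, with constant 3 for a bandwidth selector and constant 2 for an aggregated estimate. We then show that neither constant can be lowered.

We use the following notation. $B(x,H)$ is the closed Euclidean ball, and $\|\cdot\|_1$ is the norm of $L_1(\mathbb R)$. Positive absolute constants are denoted by $c$, and positive constants depending only on $d$ by $c_d$. Their values may change from line to line. For given $H$ we put
$$p(x)=\mu(B(x,H)),\qquad g_x(y)=\frac1{p(x)}\int_{B(x,H)}f(y,z)\,\mu(dz).$$
Note that $p>0$ holds $\mu$–almost everywhere. Since $L_n$ is continuous in $h$ and right-continuous in $H$, the suprema and infima below are measurable.

Section 2 contains the estimates and the results, Section 3 the two distributions behind the negative results, and Section 4 the proofs.

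## 2 Main results

Let $n\ge8$ and
$$\varepsilon_n=n^{-1/15}(\log n)^{1/3},\qquad m=\lceil n\varepsilon_n/10\rceil,\qquad k=n-2m,\qquad \tau=\sqrt{(\log n)/m}.$$
Then $m\le n/4$. The first $k$ observations are the learning data and the next $m$ are the pilot data. The last $m$ are the testing data, which we denote by $(X_t',Y_t')$, $t=1,\dots,m$.

We first construct a finite set of bandwidths. Let $i$ run through the learning data and $j$ through the pilot data. The candidates for $h$ are the almost surely positive numbers $l|Y_i-Y_j|/n$, $l=1,\dots,n^2$. The distances $\|X_i-X_j\|$ cut $[0,\infty)$ into at most $km+1$ intervals $[a,b)$. The candidates for $H$ are their midpoints, with $a+1$ taken if $b=\infty$. Let $\mathcal P_n$ be the set of all pairs of candidates, so that $|\mathcal P_n|\le n^6$.

For functions $g$ and $S$ of $(y,x)$ put
$$D_t(g,S)=\int S(y,X_t')g(y,X_t')\,dy-S(Y_t',X_t').$$
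Our selector $\hat\theta$ minimizes
$$\Delta_\theta=\max_{\theta_1,\theta_2\in\mathcal P_n}\Big|\frac1m\sum_{t=1}^mD_t\big(f_{k,\theta},\operatorname{sign}(f_{k,\theta_1}-f_{k,\theta_2})\big)\Big|$$
over $\mathcal P_n$, and the final estimate $f_{n,\hat\theta}$ uses all $n$ observations. The criterion is that of Bott and Kohler, with signs in place of indicators as in Mahalanabis and Štefankovič (2008).

The aggregated estimate adapts the method of Kale et al. (2026) and Aamand et al. (2026), which combines exponential weights with weighted quantiles. Here the level of the quantile depends on $x$. Given a positive probability vector $w=(w_\theta)_{\theta\in\mathcal P_n}$, we construct a conditional density $q$ and functions $S_\theta$ with $|S_\theta|\le1$ such that
$$S_\theta\,(q-f_{k,\theta})=|q-f_{k,\theta}|,\qquad \sum_\theta w_\theta S_\theta(y,x)\ \text{ does not depend on } y. \tag{2}$$

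Fix $x$. If all $f_{k,\theta}(\cdot,x)$ vanish, take $q=K_1$ and $S_\theta=1$. Otherwise let $0<\alpha_1<\dots<\alpha_J=1$ be the positive subset sums of $w$. Let $q_i(y)$ be the smallest $v$ with $w\{\theta:f_{k,\theta}(y,x)\le v\}\ge\alpha_i$. Then $q_1$ is the minimum and $q_J$ the maximum of the candidates, so $\int q_1\le1\le\int q_J$. For the first $i\ge1$ with $\int q_{i+1}\ge1$, let $q(\cdot,x)$ be the convex combination of $q_i$ and $q_{i+1}$ with integral one. At every $y$,
$$w\{\theta:f_{k,\theta}<q\}\le\alpha_i\le w\{\theta:f_{k,\theta}\le q\}.$$
Put $S_\theta=\operatorname{sign}(q-f_{k,\theta})$ where this is nonzero. Give the remaining $S_\theta$ the common value in $[-1,1]$ for which $\sum w_\theta S_\theta=2\alpha_i-1$. This yields (2).

For $t=1,\dots,m$ let $q^{(t)}$ and $S_\theta^{(t)}$ result from this construction with weights
$$w^{(t)}_\theta\ \propto\ \exp\Big(\tau\sum_{s<t}D_s\big(q^{(s)},S_\theta^{(s)}\big)\Big).$$
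The aggregated estimate is the conditional density $\bar f_n=\frac1m\sum_{t=1}^mq^{(t)}$.

**Theorem 1** *There are constants $c_d$ and $n_d$, depending only on $d$, such that for all $n\ge n_d$ and all distributions of $(X,Y)$, with probability at least $1-10/n^2$,*
$$L_n(\hat\theta)\le(3+c_d\varepsilon_n)L_n^*\qquad\text{and}\qquad\|\bar f_n-f\|_\mu\le(2+c_d\varepsilon_n)L_n^* .$$
*Both inequalities also hold with expectations on both sides. In particular,*
$$\mathbf EL_n(\hat\theta)\le(3+c_d\varepsilon_n)R_n^*\qquad\text{and}\qquad\mathbf E\|\bar f_n-f\|_\mu\le(2+c_d\varepsilon_n)R_n^* .$$

The proof uses part a) of the next theorem, which answers the question of Bott and Kohler.

**Theorem 2** *a) For all distributions of $(X,Y)$, all $\theta\in\Theta$ and all positive integers $k,n$ with $n/2\le k\le n$,*
$$\max\Big\{\frac{R_k(\theta)}{R_n(\theta)},\frac{R_n(\theta)}{R_k(\theta)}\Big\}\le1+2000\cdot3^{9d}\cdot\frac{n-k}{n}.$$
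*In particular, $R^*_{\lceil n/2\rceil}\le(1+1000\cdot3^{9d})R_n^*$.*

*b) For every sufficiently large $d$ there are an even $n$ and a distribution with $R^*_{n/2}\ge e^{d/40}R_n^*$.*

The constants in Theorem 1 are optimal, even if the distribution is kept fixed as $n$ grows.

**Theorem 3** *Let $d\ge1$.*

*a) For every sequence of data-dependent bandwidths $\tilde\theta_n$ there is a distribution of $(X,Y)$ with*
$$\limsup_{n\to\infty}\ \mathbf EL_n(\tilde\theta_n)/R_n^*\ge3 .$$

*b) For every sequence of estimates $\tilde f_n$ there is a distribution of $(X,Y)$ with*
$$\limsup_{n\to\infty}\ \mathbf E\|\tilde f_n-f\|_\mu/R_n^*\ge2 .$$

**Remark 1.** By the Borel–Cantelli lemma, Theorem 1 gives $\limsup_n L_n(\hat\theta)/L_n^*\le3$ and $\limsup_n\|\bar f_n-f\|_\mu/L_n^*\le2$ almost surely, for every distribution.

**Remark 2.** Lemma 1 below does not depend on the dimension. With $m=\lfloor n/4\rfloor$ it gives a bound of the form (1), with 3 or 2 in place of 5 and without restriction on $h$.

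**Remark 3.** The results concern the naive kernel. The constants $c_d$ and $n_d$ are large, and we do not claim that the rate $\varepsilon_n$ is optimal.

## 3 Examples

**Example 1.** Let $d$ be large, and let $n$ be the largest even integer with $n^2\le e^{d/8}$. Let $\mathcal S$ be a maximal subset of $\{\pm d^{-1/2}\}^d$ whose pairwise inner products are less than $1/2$. By Hoeffding's inequality, at most a fraction $e^{-d/8}$ of the cube has inner product at least $1/2$ with a given vertex. Hence $|\mathcal S|\ge e^{d/8}\ge n^2$. The points of $\mathcal S$ have distance one from the origin and distance greater than one from each other.

With probability $(\log n)/n$, let $X=0$ and let $Y$ be uniform on $[-1/n,1/n]$. Otherwise let $X$ and $Y$ be independent and uniform on $\mathcal S$ and $[-1,1]$. Here a single observation at the origin can give an almost exact estimate on nearly all of $\mathcal S$.

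**Example 2.** We construct a distribution with $d=1$ for which many values of $H$ produce biases of the same size on disjoint sets, and no value in a long range does essentially better.

Let $M\ge10$ be an integer, $\delta=1/M$, $\kappa=1/(M+3)$ and $\eta=10^{-5}\delta^3$. Let $\ell_1,\dots,\ell_M$ be distinct primes with product $\Pi$, and let $\ell_0=1$. By the Chinese remainder theorem there are integers $H_1,\dots,H_M\in[1,\Pi/2]$ such that $H_j\equiv\pm1\pmod{\ell_j}$ and $\ell_i$ divides $H_j$ for $i\ne j$. Put $A_j=1/(1-\cos(2\pi/\ell_j))$ for $j\ge1$, and choose $A_0$ so large that
$$\sum_{j=0}^MA_j\big(1-\cos(2\pi H/\ell_j)\big)\ge1-\delta\qquad(\eta\le H\le\Pi-1). \tag{3}$$
This is possible. The sum over $j\ge1$ is at least one at the integers $1,\dots,\Pi-1$, so it exceeds $1-\delta$ near them. On the rest of the range, $1-\cos(2\pi H)$ is bounded away from zero.

Take intervals $I_0,\dots,I_M$ whose length $\Lambda$ is a large multiple of $\Pi$, and intervals $G,G'$ of length one. The gap between $G$ and $G'$ is $\Pi/2+1$, and all other gaps exceed $\Pi$. Each of the $M+3$ intervals has probability $\kappa$. On $G$ and $G'$, $X$ is uniform, and the conditional density $u$ equals $\mathbb 1_{[8,9]}$ and $\mathbb 1_{[0,1]}$, respectively.

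For $x\in I_j$ let $z$ be the distance of $x$ from the left endpoint, and put
$$F_j(z)=z+\frac{\ell_j}{4\pi}\sin\frac{2\pi z}{\ell_j},\qquad a_j=\frac{2\pi^2A_j}{\kappa\ell_j},\qquad\chi=\tfrac12\big(\mathbb 1_{[0,1]}-\mathbb 1_{[4,5]}\big).$$
On $I_j$ the density of $X$ is $\kappa F_j'(z)/\Lambda$, and for a small $\beta>0$ the conditional density is
$$u(y,x)=|\chi(y)|+\beta a_jF_j(z)\chi(y).$$

Let $H\le\Pi$. The mean of $F_j$ over $[z-H,z+H]$ with respect to $dF_j$ is $(F_j(z-H)+F_j(z+H))/2$. So for $\Pi\le z\le\Lambda-\Pi$ the difference $g_x(y)-u(y,x)$ equals
$$v_{j,H}(y,x)=-\beta a_j\frac{\ell_j}{4\pi}\Big(1-\cos\frac{2\pi H}{\ell_j}\Big)\sin\Big(\frac{2\pi z}{\ell_j}\Big)\chi(y)\,\mathbb 1_{I_j}(x).$$
Integration over full periods gives
$$\|v_{j,H}\|_\mu=\beta A_j\big(1-\cos(2\pi H/\ell_j)\big). \tag{4}$$
The rest of $I_j$ has probability at most $3\kappa\Pi/\Lambda$. There, both $\|g_x-u(\cdot,x)\|_1$ and $\|v_{j,H}(\cdot,x)\|_1$ are at most $2\beta a_j\Pi$. We can therefore fix $\Lambda$, independently of $\beta$, such that
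$$\sum_{j=0}^M\int_{I_j}\|g_x-u(\cdot,x)-v_{j,H}(\cdot,x)\|_1\,\mu(dx)\le\delta\beta\qquad(0<H\le\Pi). \tag{5}$$
Put $v_j=v_{j,H_j}$ for $j=1,\dots,M$. Then $\|v_j\|_\mu=\beta$, and $v_{i,H_j}=0$ for $i\neq j$. Finally we fix $\beta\le\kappa/2$ so small that $\beta a_j\Lambda\le1/2$ and $|v_j|\le\delta u$ for all $j$. In particular, $u$ is a conditional density bounded by one.

## 4 Proofs

We start by comparing both estimates with the best kernel estimate computed from the learning data.

**Lemma 1** *Let $n\ge8$, and let $m$ be any integer with $1\le m\le n/4$. With probability at least $1-5/n^2$,*
$$L_k(\hat\theta)\le3L_k^*+c\tau\qquad\text{and}\qquad\|\bar f_n-f\|_\mu\le2L_k^*+c\tau .$$

**Proof.** Condition on the learning data, fix $\theta=(h,H)$ with $L_k(\theta)\le L_k^*+\tau$, and put $\epsilon=2\tau$. All errors are at most 2, so we may assume $L_k(\theta)<1-2\epsilon$. Then $1/n\le\epsilon<1/2$ and $(1-\epsilon)^m\le n^{-2}$.

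*Step 1:* We approximate $\theta$ within $\mathcal P_n$. Let $E=\bigcup_{i\le k}\{y:\epsilon h\le|y-Y_i|\le h\}$. For every $x$, the integral of $f_{k,\theta}(\cdot,x)$ over $E^c$ is at most $\epsilon$. Hence $L_k(\theta)\ge\mathbf P_Y(E^c)-\epsilon$, which gives $\mathbf P_Y(E)>\epsilon$. With probability at least $1-n^{-2}$, some pilot response falls into $E$. Then $|Y_i-Y_j|\le h\le n|Y_i-Y_j|$ for some pair $i,j$, and there is a candidate $h'\in[(1-1/n)h,h]$. It satisfies
$$\|K_h-K_{h'}\|_1=2(1-h'/h)\le2/n .$$

Among the numbers $0,\|x-X_1\|,\dots,\|x-X_k\|,\infty$, let $a(x)$ be the largest not exceeding $H$, and let $a'(x)$ be the smallest exceeding $H$. Let $a_*$ be the maximum of $a$ and $a'_*$ the minimum of $a'$ over the pilot covariates. By the quantile transform, each of $\mu\{a>a_*\}$ and $\mu\{a'<a_*'\}$ exceeds $\epsilon$ with probability at most $(1-\epsilon)^m$. There is a candidate $H'\in[a_*,a_*')$. For $x$ outside these two sets, $B(x,H)$ and $B(x,H')$ contain the same learning covariates. Thus, with probability at least $1-3/n^2$,
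$$\min_{\mathcal P_n}L_k\le L_k(\theta)+4\epsilon+2/n\le L_k^*+c\tau .$$

*Step 2:* Now condition on the pilot data as well, and let $\theta\in\mathcal P_n$ be arbitrary. Write $\langle S,g\rangle=\int\!\int Sg\,dy\,d\mu$. The variables $D_t(f_{k,\theta},S)$ in $\Delta_\theta$ lie in $[-2,2]$ and have mean $\langle S,f_{k,\theta}-f\rangle$. By Hoeffding's inequality, with probability at least $1-n^{-2}$, all of the at most $n^{18}$ averages are within $13\tau$ of their means. On this event $\Delta_{\hat\theta}\le\Delta_\theta\le L_k(\theta)+13\tau$. With $S=\operatorname{sign}(f_{k,\hat\theta}-f_{k,\theta})$ we get
$$\|f_{k,\hat\theta}-f_{k,\theta}\|_\mu=\langle S,f_{k,\hat\theta}-f\rangle-\langle S,f_{k,\theta}-f\rangle\le2L_k(\theta)+26\tau .$$
Hence $L_k(\hat\theta)\le3L_k(\theta)+26\tau$.

*Step 3:* Put $Z_{t,\theta}=D_t(q^{(t)},S^{(t)}_\theta)\in[-2,2]$. Since $q^{(t)}(\cdot,x)$ is a density, (2) gives $\sum_\theta w_\theta^{(t)}Z_{t,\theta}=0$. Hoeffding's lemma then gives $\sum_\theta w_\theta^{(t)}e^{\tau Z_{t,\theta}}\le e^{2\tau^2}$. Multiplying over $t$, we obtain
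$$\sum_\theta\exp\Big(\tau\sum_{t=1}^mZ_{t,\theta}\Big)\le|\mathcal P_n|e^{2m\tau^2}\le n^8 .$$
So $\frac1m\sum_tZ_{t,\theta}\le8\tau$ for all $\theta$. By (2), the conditional mean of $Z_{t,\theta}$ given the earlier testing data is
$$\langle S_\theta^{(t)},q^{(t)}-f\rangle\ge\|q^{(t)}-f_{k,\theta}\|_\mu-L_k(\theta).$$
By the Azuma–Hoeffding inequality, with probability at least $1-n^{-2}$, the average of these conditional means is at most $16\tau$ for all $\theta$. Convexity gives $\|\bar f_n-f_{k,\theta}\|_\mu\le L_k(\theta)+16\tau$, and hence $\|\bar f_n-f\|_\mu\le2L_k(\theta)+16\tau$. Together with Steps 1 and 2 this proves the lemma. □

**Proof of Theorem 1.** We use Lemmas 2 and 3 and Theorem 2 a), which are proved below. Let $\zeta=c_d(\log n)^{3/2}/\sqrt n$. By Lemmas 1 and 3, with probability at least $1-10/n^2$, the conclusion of Lemma 1 holds together with
$$\sup_\Theta|L_n-R_n|\le\zeta,\qquad\sup_\Theta|L_k-R_k|\le\zeta .$$
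By Theorem 2 a), the ratios $R_k/R_n$ and $R_n/R_k$ are bounded on $\Theta$ by $\gamma=1+c_d\varepsilon_n$. On the above event we therefore have
$$L_k^*\le\gamma R_n^*+\zeta,\qquad L_n(\hat\theta)\le\gamma\big(L_k(\hat\theta)+\zeta\big)+\zeta,\qquad L_n^*\ge R_n^*-\zeta .$$
The choice of $m$ and Lemma 2 give
$$\tau+\zeta\le c_d\varepsilon_nn^{-2/5}\le c_d\varepsilon_nR_n^* .$$
Inserting these bounds into Lemma 1 proves the first assertion for $n\ge n_d$. They also show $\mathbf EL_n^*\ge n^{-2/5}/c_d$. The exceptional event contributes at most $20/n^2$ to the expected errors, and $\mathbf EL_n^*\le R_n^*$. This gives the assertions on expectations. □

**Lemma 2** *For all $n\ge1$ and $\theta\in\Theta$,*
$$\int\frac{\mu(dx)}{\sqrt{1+np(x)}}\le900\cdot3^{9d}R_n(\theta)\qquad\text{and}\qquad R_n(\theta)\ge\frac{n^{-2/5}}{c_d}.$$

**Proof.** *Step 1:* We derive bounds for fixed $x$. Let $W_1,W_2,\dots$ be independent with density $g_x$. Put $r_0(x)=1$ and
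$$r_j(x)=\mathbf E\Big\|\frac1j\sum_{i=1}^jK_h(\cdot-W_i)-f(\cdot,x)\Big\|_1,\qquad b(x)=\|K_h*g_x-f(\cdot,x)\|_1 .$$
The number $N$ of covariates in $B(x,H)$ is binomial with parameters $n$ and $p(x)$. Conditioning on their indices gives $R_n(\theta)=\int\rho_n\,d\mu$, where $\rho_n(x)=\mathbf Er_N(x)$. By Jensen's inequality, $r_j\ge b$ for $j\ge1$. Hence
$$\rho_n\ge\min\{b,1\}\ge b/2. \tag{6}$$

Let $s(y)=\mathbf P\{|W_1-y|\le h\}$ and $Q(x)=\sup_ys(y)$. Since $\int s=2h$,
$$V(x):=\frac1{2h}\int s(1-s)\,dy=\mathbf E\min\Big\{1,\frac{|W_1-W_2|}{2h}\Big\}\ge1-Q(x).$$
A centered binomial variable $Z$ with variance $v$ has $\mathbf EZ^4\le v+3v^2$. Hölder's inequality thus gives $\mathbf E|Z|\ge v/\sqrt{1+3v}$. We apply this at every $y$ with $v=js(y)(1-s(y))$ and obtain, for $j\ge1$,
$$2r_j\ge r_j+b\ge\mathbf E\Big\|\frac1j\sum_{i=1}^jK_h(\cdot-W_i)-K_h*g_x\Big\|_1\ge\frac{V}{\sqrt{1+3jQ}} .$$
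The resulting bound on $r_j$ also holds for $j=0$, and it is convex in $j$. Therefore
$$\rho_n\ge\frac{V}{2\sqrt{1+3npQ}}. \tag{7}$$

*Step 2:* Take a maximal subset of $\mathbb R^d$ with pairwise distances greater than $H/2$, and partition $\mathbb R^d$ into its Voronoi cells. Call two cells neighbors if their centers are at most $2H$ apart. By comparing volumes, a cell has at most $D=9^d$ neighbors, itself included. For $x$ in a cell $C$, the ball $B(x,H)$ contains $C$ and is covered by the neighbors of $C$.

Call $C$ good if none of its neighbors has measure greater than $4D^2\mu(C)$. The increasing function $\psi(t)=t/\sqrt{1+nt}$ satisfies $\psi(4D^2t)\ge2D\psi(t)$. Charge each cell that is not good to a neighbor violating the condition. No cell is charged more than $D$ times, so the cells that are not good contribute at most half of the finite sum $\sum_C\psi(\mu(C))$. Thus
$$\int\frac{d\mu}{\sqrt{1+np}}\le\sum_C\psi(\mu(C))\le2\sum_{C\text{ good}}\psi(\mu(C)).$$

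Let $C$ be good with $\mu(C)>0$, and let $g_C$ be the density of $Y$ given $X\in C$. If $g_C$ gives mass at least $3/4$ to some interval of length $h$, then $\int_C\rho_n\,d\mu\ge\mu(C)/4$, because $f_{n,\theta}\le1/(2h)$. Otherwise $g_C$ gives mass at least $1/4$ to $\{y:|y-y_0|>h/2\}$ for every $y_0$. For $x\in C$ we have $p(x)\le4D^3\mu(C)$, so $g_x\ge g_C/(4D^3)$ and $V(x)\ge1/(64D^3)$. Using (7) in the second case, we get in both cases
$$\int_C\rho_n\,d\mu\ge\frac{\psi(\mu(C))}{450D^{9/2}}.$$
This proves the first assertion.

*Step 3:* Write $R=R_n(\theta)$. As in Devroye (1988), we bound the bias through characteristic functions. To exclude a cancellation of the two biases, we integrate against $p\,d\mu$, which is invariant under averaging over windows. Let $\varphi_x(t)$ and $\gamma_x(t)$ be the moduli of the characteristic functions of $f(\cdot,x)$ and $g_x$ at $t/h$. Then
$$p(x)\gamma_x(t)\le\int_{B(x,H)}\varphi_z(t)\,\mu(dz),\qquad\varphi_x(t)\le\Big|\frac{\sin t}t\Big|\gamma_x(t)+b(x).$$
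By Fubini's theorem and (6), the function $\Gamma(t)=\int\gamma_x(t)p(x)\,\mu(dx)$ satisfies
$$\Gamma(t)\le\int\varphi_z(t)p(z)\,\mu(dz)\le\Big|\frac{\sin t}t\Big|\Gamma(t)+2R .$$
For $|t|\le1$ we have $1-(\sin t)/t\ge t^2/7$, and so $\Gamma(t)\le\min\{1,14R/t^2\}$.

Next we use Esseen's (1966) argument for concentration functions. The function
$$\int_{-1}^1(1-|t|)e^{itv}\,dt=\Big(\frac{\sin(v/2)}{v/2}\Big)^2$$
is nonnegative, and it is at least $1/2$ for $|v|\le1$. Inserting $v=(W_1-y)/h$ and taking expectations gives $Q(x)\le2\int_{-1}^1\gamma_x(t)\,dt$. Consequently,
$$\int pQ\,d\mu\le2\int_{\mathbb R}\min\{1,14R/t^2\}\,dt\le30\sqrt R .$$

*Step 4:* Where $Q\le1/2$, (7) gives $(1+3npQ)^{-1/2}\le4\rho_n$. Elsewhere $(1+3npQ)^{-1/2}\le(1+np)^{-1/2}$. Jensen's inequality and Steps 2 and 3 yield
$$\big(1+90n\sqrt R\big)^{-1/2}\le\int(1+3npQ)^{-1/2}\,d\mu\le c_dR .$$
Hence $1\le c_d^2(R^2+90nR^{5/2})$, which implies the second assertion. □

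The next lemma uses the fact that a single observation has little influence on the $L_1$–error. For ordinary kernel estimates with fixed bandwidth this idea goes back to Devroye (1987).

**Lemma 3** *For all $n\ge3$,*
$$\mathbf P\Big\{\sup_{\theta\in\Theta}|L_n(\theta)-R_n(\theta)|>c_d\frac{(\log n)^{3/2}}{\sqrt n}\Big\}\le\frac1{n^2}.$$

**Proof.** Let $(X',Y')$ be an independent copy of $(X,Y)$, and let $N_H(x)$ be the number of $X_i$ in $B(x,H)$.

*Step 1:* We partition the range of $h$. Put $\omega(y)=\int\min\{f_{n,\theta},f\}(y,x)\,\mu(dx)$. Then
$$L_n(\theta)=1+\mu\{N_H>0\}-2\int\omega. \tag{8}$$
The function $\omega$ is bounded by $1/(2h)$ and by the density of $Y$, and it vanishes outside $n$ intervals of length $2h$. Suppose that $\int\omega>1/n$ for some sample and some $H$. Then one of these intervals has $\omega$–mass at least $n^{-2}$, while every interval of length $h/n^2$ has $\omega$–mass at most $n^{-2}/2$. Thus
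$$\mathbf P\{h/(2n^2)\le|Y-Y'|\le2h\}\ge1/(2n^4). \tag{9}$$
This is a deterministic condition on $h$.

Call $[e^{l/n},e^{(l+1)/n})$, $l\in\mathbb Z$, active if it contains an $h$ satisfying (9). In that case $|Y-Y'|$ lies in $[e^{l/n}/(2n^2),2e^{(l+1)/n}]$ with probability at least $1/(2n^4)$. No number lies in more than $n\log(4n^2)+2$ of these larger intervals. Hence there are at most $cn^6$ active intervals. Each of them forms one class, and all remaining $h$ form one further class.

For fixed $H$ and any sample, $L_n$ varies by at most $2/n$ on each class. On an active interval this follows from $\|K_h-K_{h'}\|_1\le2/n$. On the last class it follows from (8).

*Step 2:* Partition the range of $H$ into at most $n^2+1$ intervals according to the value of $\lfloor n^2\mathbf P\{\|X-X'\|\le H\}\rfloor$. For such an interval $I$, let $I'$ be the union of all $(H,H']$ with $H,H'\in I$. Then $\mathbf P\{\|X-X'\|\in I'\}\le n^{-2}$. The estimate at $x$ does not depend on $H\in I$ unless some $\|x-X_i\|$ lies in $I'$. The set of such $x$ has expected measure at most $1/n$.

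We have now divided $\Theta$ into at most $cn^8$ deterministic product sets. The supremum $Z^+$ and the infimum $Z^-$ of $L_n$ over any one of them satisfy $\mathbf EZ^+-\mathbf EZ^-\le4/n$. On this set, therefore,
$$|L_n-R_n|\le\max_\pm|Z^\pm-\mathbf EZ^\pm|+4/n. \tag{10}$$

*Step 3:* Let $Z$ be one of these variables, and let $Z^{(i)}$ be the same quantity computed without the $i$-th observation. Then
$$|Z-Z^{(i)}|\le2\sup_{H>0}\int_{B(X_i,H)}\frac{\mu(dx)}{N_H(x)} .$$
Following Stone (1977), partition $\mathbb R^d$ into cones with apex $X_i$ and angular diameter at most $\pi/3$. A maximal $1/2$–separated subset of the unit sphere shows that $5^d$ cones suffice. The intersection $C_H$ of one cone with $B(X_i,H)$ has diameter at most $H$. Its contribution to the integral is therefore at most
$$\frac{\mu(C_H)}{1+\#\{j\ne i:X_j\in C_H\}} .$$
Given $X_i$, the sets $C_H$ are nested. By the quantile transform, the supremum of this ratio over $H$ is stochastically dominated by
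$$\sup_{0\le t\le1}\frac{t}{1+\#\{j:U_j\le t\}},$$
where $U_1,\dots,U_{n-1}$ are independent and uniform on $[0,1]$. This supremum is at most the largest of the $n$ spacings of the $U_j$.

For an integer $q$, the $q$-th moment of a spacing is $q!(n-1)!/(n-1+q)!\le(q/n)^q$. Write $|\xi|_q=(\mathbf E|\xi|^q)^{1/q}$. For integers $q\ge\log n$ we obtain
$$|Z-Z^{(i)}|_q\le2e\,5^dq/n .$$

*Step 4:* Let $\xi_i$ be the $i$-th Doob martingale difference of $Z$. It coincides with that of $Z-Z^{(i)}$, so $|\xi_i|_q\le4e\,5^dq/n$. By Theorem 2.1 of Rio (2009), martingale differences satisfy $|\sum\xi_i|_q^2\le(q-1)\sum|\xi_i|_q^2$ for $q>2$. Markov's inequality now gives
$$\mathbf P\big\{|Z-\mathbf EZ|>4e^25^dq^{3/2}/\sqrt n\big\}\le e^{-q}.$$
Take $q=\lceil c\log n\rceil$ with $c$ large enough. The assertion follows from (10) and the union bound. □

**Proof of Theorem 2.** a) Let $k<n$, fix $x$, and use the notation of the proof of Lemma 2. For $1\le j\le l$ we claim
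$$r_l\le r_j\le\Big(1+2\frac{l-j}j\Big)r_l. \tag{11}$$
The first inequality follows by averaging over all subsets of size $j$. For the second, condition on $W_1,\dots,W_j$. Jensen's inequality gives $lr_l\ge jr_j-(l-j)b$, and $b\le r_l$.

Let $J$ and $N$ count the covariates in $B(x,H)$ among the first $k$ and among all $n$ observations. By (11), $r_0=1$ and $r_N\le2$,
$$r_N\le r_J+\mathbb 1_{\{J=0<N\}},\qquad r_J\le\Big(1+4\frac{N-J}{J+1}\Big)r_N+\mathbb 1_{\{J=0<N\}}. \tag{12}$$
Given $N$, the variable $J$ is hypergeometric. Vandermonde's identity yields
$$\mathbf E\Big\{\frac{N-J}{J+1}\,\Big|\,N\Big\}=\frac{n-k}{k+1}\binom nN^{-1}\sum_{j\ge0}\binom{k+1}{j+1}\binom{n-k-1}{N-j-1}\le2\,\frac{n-k}n .$$
Furthermore, since $te^{-t/2}\sqrt{1+t}\le2$ for $t\ge0$,
$$\mathbf P\{J=0<N\}\le(n-k)pe^{-np/2}\le2\,\frac{n-k}n\,(1+np)^{-1/2}.$$
By Lemma 2, applied with $n$ and with $k$, the $\mu$–integral of the right-hand side is at most
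$$1800\cdot3^{9d}\,\frac{n-k}n\,\min\{R_n(\theta),R_k(\theta)\}.$$
Taking expectations in (12) and integrating over $x$ proves a).

b) Consider Example 1, first with $\theta=(1,1)$ and $x\in\mathcal S$. With probability at least $1-2/n$, some $X_i$ equals $0$ and none equals $x$. The error at $x$ is then at most $1/n$. Hence $R_n^*\le(5+2\log n)/n$.

Now let $\theta$ be arbitrary, let $x\in\mathcal S$, and put $\lambda=\mu(B(x,H)\cap\mathcal S)$. There are three cases.

- If $h\ge2$, the estimate gives mass at most $1/2$ to $[-1,1]$, so $\rho_{n/2}(x)\ge1/2$.
- If $\lambda\le1/n$, empty windows give $\rho_{n/2}(x)\ge(1-(1+\log n)/n)^{n/2}\ge c/\sqrt n$.
- If $h<2$ and $\lambda>1/n$, then $g_x\ge K_1/(1+\log n)$. Hence $V(x)\ge1/(16(1+\log n))$, and (7) gives $\rho_{n/2}(x)\ge c/(\sqrt n\log n)$.

Thus $R^*_{n/2}/R_n^*\ge c\sqrt n/(\log n)^2\ge c\,e^{d/32}/d^2$, which exceeds $e^{d/40}$ for large $d$. □

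**Proof of Theorem 3.** By embedding $\mathbb R$ as a coordinate axis, we may assume $d=1$. Put $a=3$ in case a) and $a=2$ in case b). In case a) write $\tilde f_n=f_{n,\tilde\theta_n}$. Call a distribution on $\mathbb R^2$ admissible if it has a Lebesgue density and compact support. Steps 1 to 3 prove the following claim.

*Let $P$ be admissible, $0<\gamma<1/2$ and $\delta=1/M\le1/10$. For arbitrarily large $n$ there is an admissible $P'$, whose $X$–support is disjoint from that of $P$, such that under $(1-\gamma)P+\gamma P'$*
$$\mathbf E\|\tilde f_n-f\|_\mu\ge\frac{a-8\delta}{1+5\delta}\,R_n^*. \tag{13}$$

*Step 1:* Take the quantities of Example 2 and put $\omega=\gamma\beta$. Let $\phi$ be the density of $P$, and let $\phi_\theta$ be its convolution with the uniform density on $[-H,H]\times[-h,h]$. Under $P$, the function $K_h*g_x$ is the conditional density belonging to $\phi_\theta$. Therefore
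$$\int b\,d\mu\le2\int\!\!\int|\phi_\theta-\phi|\to0\qquad(h,H\to0).$$
A common change of scale on both axes does not affect the claim. So we may assume that, under $P$, $\int b\,d\mu\le\delta\omega/2$ for all $h,H\le\Pi$.

Let $P_0$ be the mixture of $P$, with weight $1-\gamma$, and of $T$ translates of Example 2, each with weight $\gamma/T$. In both coordinates, these $T+1$ components are placed more than $\Pi$ apart. Choose $n=n(T)$ such that
$$\lambda:=\frac{n\gamma\kappa}{T\Lambda}\in\big[12(\delta\beta)^{-3},\,13(\delta\beta)^{-3}\big].$$
Then $n\to\infty$ as $T\to\infty$. From now on $\mu$, $u$ and $\mathbf E_0$ denote the $X$–marginal, the conditional density and the expectation under $P_0$. By $v_j$ we mean the sum of its $T$ translates, so that $\|v_j\|_\mu=\omega$. Within each translate we use the coordinates of Example 2.

Let $\theta_j=(h,H_j)$ with $h=\delta\beta$. For $x$ in a translate we have $np(x)\ge\lambda/2$ and $\|K_h*g_x-g_x\|_1\le h$. Moreover, $K_h*g_x$ is supported on a set of length at most 6. By the Cauchy–Schwarz inequality, the expected $L_1$–distance of the estimate from $K_h*g_x$, given $N\ge1$, is at most $\sqrt{3/(hN)}$. Including the case $N=0$ and using $\mathbf E_0(N+1)^{-1}\le1/(np(x))$, we get
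$$\mathbf E_0\|f_{n,\theta_j}(\cdot,x)-g_x\|_1\le h+\mathbf E_0\sqrt{\frac6{h(N+1)}}\le h+\sqrt{\frac{12}{h\lambda}}\le2\delta\beta .$$
On $G\cup G'$ we have $g_x=u(\cdot,x)$, because $H_j\le\Pi/2$. On the $X$–support of $P$, the law of large numbers gives $\rho_n\to b$ almost everywhere as $T\to\infty$. With (5) and bounded convergence, we conclude for large $T$ that
$$\mathbf E_0\|f_{n,\theta_j}-u-v_j\|_\mu\le4\delta\omega\qquad(j=1,\dots,M). \tag{14}$$

*Step 2:* We show that $R_n(\theta)\ge(1-2\delta)\omega$ under $P_0$ for every $\theta$.

Suppose first that $h>1$ or $H\ge\Pi-1$, and let $x\in G$. If $h>1$, the estimate gives mass at most $1/2$ to $[8,9]$. If $h\le1$ and $H\ge\Pi-1$, the window contains $G\cup G'$, so the expected mass is at most $\int_7^{10}g_x\le1/2$. In both cases $R_n(\theta)\ge\gamma\kappa/2\ge\omega$.

Next let $h\le1$ and $\eta\le H\le\Pi-1$. For $x\in I_j$, the difference $g_x-u(\cdot,x)$ is a multiple of $\chi$ with norm at most $1/2$. Convolution with $K_h$ moves no mass across $y=5/2$, so $b(x)\ge\|g_x-u(\cdot,x)\|_1$. Now (3)–(6) give $R_n(\theta)\ge(1-2\delta)\omega$.

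Finally let $h\le1$, $H<\eta$ and $x\in I_j$. The density $K_h*g_x$ has mass $h/2$ outside $[0,1]\cup[4,5]$, so $b(x)\ge h$. If $h\ge2\beta$, then (6) gives $\rho_n(x)\ge2\beta$. If $h<2\beta$, then $Q(x)\le4\beta\le1/2$ and $np(x)\le3\lambda\eta$. Since $\beta\le1/10$, (7) gives
$$\rho_n(x)\ge\frac1{4\sqrt{1+36\lambda\eta\beta}}\ge\frac{\beta}{4\sqrt{\beta^2+0.005}}\ge2\beta .$$
The translates of $I_0,\dots,I_M$ have total probability at least $\gamma/2$, so again $R_n(\theta)\ge\omega$.

As $\omega$ does not depend on $T$, Lemma 3 allows us to fix an arbitrarily large $T$ for which (14) holds and
$$\mathbf E_0L_n^*\ge(1-3\delta)\omega. \tag{15}$$

*Step 3:* We perturb $u$ in a way that $n$ observations cannot detect. The use of rare large deviations for this purpose is known from the lower bounds for finite families (cf. Bousquet et al. (2019) and Aamand et al. (2025)). Let $\sigma$ have period one, with $\sigma=1$ on $[0,1-\delta)$ and $\sigma=1-1/\delta$ on $[1-\delta,1)$. Its mean is zero. Since $|v_j|\le\delta u$ and $\int v_j\,dy=0$,
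$$u_{j,\nu}(y,x)=u(y,x)+\sigma(\nu x)v_j(y,x)\qquad(\nu\in\mathbb N)$$
is a conditional density. Together with $\mu$ it defines a distribution $P_{j,\nu}$ of the form required in the claim.

Fejér's lemma states that $\int\varphi(x)s(\nu x)\,dx\to\int\varphi\cdot\int_0^1s$ as $\nu\to\infty$, for integrable $\varphi$ and bounded measurable $s$ of period one. We use it twice. First, for every function $e$,
$$\|u+e-u_{j,\nu}\|_\mu\to\Phi_j(e):=(1-\delta)\|e-v_j\|_\mu+\delta\|e+(1/\delta-1)v_j\|_\mu ,$$
where both sides are infinite if $\|e\|_\mu=\infty$. Second, the likelihood ratio $W_\nu=dP_{j,\nu}^n/dP_0^n$ satisfies $\mathbf E_0\{\xi W_\nu\}\to\mathbf E_0\xi$ whenever $\xi$ is a product of bounded functions of single observations. Linear combinations of these are dense in $L_1(P_0^n)$, and $0\le W_\nu\le2^n$. So this convergence holds for every integrable $\xi$.

By dominated convergence, for every estimate $\tilde f$ and every constant $B>0$,
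$$\mathbf E_{j,\nu}\min\{\|\tilde f-u_{j,\nu}\|_\mu,B\}\to\mathbf E_0\min\{\Phi_j(\tilde f-u),B\}. \tag{16}$$
We have $\Phi_j(e)\le\|e-v_j\|_\mu+\omega$. Applying (16) to $f_{n,\theta_j}$ with $B=2$ and using (14), we see that $R_n^*\le(1+5\delta)\omega$ under $P_{j,\nu}$ for large $\nu$.

For the lower bound, let $e_j$ be the restriction of $e$ to those $x$ which lie in a translate of $I_j$. If $\|e\|_\mu<\infty$, the triangle inequality gives
$$\Phi_j(e)\ge2(1-\delta)\omega+\|e\|_\mu-2\|e_j\|_\mu .$$
The $e_j$ have disjoint supports. Hence, for every $e$,
$$\frac1M\sum_{j=1}^M\Phi_j(e)\ge2(1-\delta)\omega+(1-2\delta)\|e\|_\mu .$$
Insert $e=\tilde f_n-u$. In case a) we have $\|e\|_\mu\ge L_n^*$ under $P_0$ and use (15). In case b) we drop the last term. In both cases some $j$ satisfies $\mathbf E_0\Phi_j(\tilde f_n-u)\ge(a-7\delta)\omega$. By (16) with $B$ large, the expected error of $\tilde f_n$ under $P_{j,\nu}$ is at least $(a-8\delta)\omega$ for large $\nu$. This proves (13).

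*Step 4:* Start with any admissible $P^{(0)}$ and apply the claim repeatedly, with $\delta=1/(l+10)$ and weight $\gamma_l$ at stage $l$. This gives sample sizes $n_1<n_2<\dots$ and admissible distributions
$$P^{(l)}=(1-\gamma_l)P^{(l-1)}+\gamma_lP_l'$$
such that (13) holds for $n_l$ under $P^{(l)}$. Let $R^{(l)}$ be the value of $R^*_{n_l}$ under $P^{(l)}$. By Lemma 2, $0<R^{(l)}\le2$. We choose the weights successively so small that
$$(n_l+1)\sum_{i>l}\gamma_i\le R^{(l)}/l\qquad\text{for all }l .$$
Then $P^{(l)}$ converges in total variation to a distribution $P^{(\infty)}$ with a Lebesgue density. This limit is a mixture of $P^{(l)}$ and of a remainder of weight at most $\sum_{i>l}\gamma_i$, and the remainder gives no mass to the $X$–support of $P^{(l)}$.

With probability at least $1-R^{(l)}/l$, the $n_l$ observations and an independent evaluation point $X$ all come from $P^{(l)}$. Passing from $P^{(l)}$ to $P^{(\infty)}$ therefore multiplies the expected error of $\tilde f_{n_l}$ by at least $1-2/l$, and it multiplies $R^*_{n_l}$ by at most $1+2/l$. Letting $l\to\infty$ in (13) completes the proof. □
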